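\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{Guaranteed Robotic Exploration under Bounded Noise:
A Sharp Threshold for Output Feedback in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a planar robot with bounded noise can guarantee that it sees every point of a region. The robot has translation-invariant nonlinear dynamics and takes one reading per step with a square footprint of half-width $r$. Noise acts on its position only: each coordinate is disturbed by at most $\eps$ per step and measured to within $\eta\ge\eps$. In the worst case, an interval enclosing the position can certify a reading only if $r\ge\eta$. We show that the true threshold is the geometric mean $\sqrt{\eps\eta}$. If $r\le\sqrt{\eps\eta}-\eps$, no output-feedback policy can guarantee to see even one prescribed point. If $r\ge\sqrt{\eps\eta}+O(\eps)$, and the vehicle can drive straight passes with bounded turning time in an obstacle-free plane, a policy based on an interval observer explores every bounded region. For such vehicles, as $\eps/\eta\to0$ with $\kappa=\eps\eta/r^2<1$ fixed, we find the optimal time to see one point, with its exact constant. We also show that, for small $\kappa$, noise lengthens the optimal exploration of a large square by a factor $1+\Theta(\sqrt\kappa)$.
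\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{nterval} observers allow model predictive control (MPC) to enforce hard constraints from noisy measurements \cite{souza}. Brown, Khajenejad, Suresh and Mart\'inez \cite{brown} extended this approach to nonlinear systems and applied it to a robot exploring an occupancy grid. Their safety constraints account for all noise realizations. Their exploration reward, however, is evaluated at the midpoint of the predicted interval, whereas the robot measures the cell in which it actually lies. This raises the question of whether exploration itself can be guaranteed, by any controller, and at what cost in time.

Interval methods can assess which area a given mission has certainly explored \cite{drevelle,desrochers}. Planning methods give probabilistic guarantees \cite{das}, or worst-case guarantees that use contact with walls \cite{lewis}. The closest work is that of Bretl and Hutchinson \cite{bretl}. They assume bounds on both the position and the velocity error, construct a path that is certain to cover a small set, and tile the workspace with it. This shows that a particular family of paths is sufficient. To our knowledge, neither the threshold nor the optimal time over all feedback policies has been determined.

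In the robot's dead-reckoning frame, a fixed point behaves like a slow evader. Sweeps against such evaders are studied in \cite{mcgee,francos}. Lower bounds that compare the cleared area with the isoperimetric growth of the evader's possible positions appear in \cite{francos,brass,berger}. Bressan, Marchini and Staicu \cite{bressan} use this comparison to obtain feasibility conditions and minimum times in a fixed domain. We borrow both the sweeps and the comparison. Output feedback adds a new feature: the evader's domain is the robot's own uncertainty interval, and the noise can steer it in response to the robot. This doubles the critical sweep rate and requires a different isoperimetric inequality.

\textit{Statement of Contributions.} We consider translation-invariant planar vehicles whose position has process noise bound $\eps$ and measurement noise bound $\eta$, with a square footprint of half-width $r$. The lower bounds below hold for all such vehicles and all causal policies. The upper bounds assume that there are no obstacles and that the vehicle can drive straight passes with bounded turning time.
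\begin{enumerate}
\item The critical half-width for guaranteed exploration is $\sqrt{\eps\eta}+O(\eps)$, with explicit error terms (Theorem~\ref{thm:threshold}). This is smaller than the half-width $\eta$ needed by a single-interval certificate by the unbounded factor $\sqrt{\eta/\eps}$.
\item As $\eps/\eta\to0$ with $\kappa=\eps\eta/r^2<1$ fixed, the optimal time to see one point is $(\eta/r)^2(F(\kappa)+o(1))$ for an explicit function $F$ (Theorem~\ref{thm:point}). An optimal policy clears two opposite corners of the interval, and is strictly faster than a lawnmower sweep.
\item In the same limit, the relative time lost on a large square is $\Theta(\sqrt\kappa)$ for small $\kappa$, and it diverges as $\kappa\to1$ (Theorem~\ref{thm:area}). We do not determine its exact value.
\end{enumerate}

\emph{Notation:} For a vector, $|\cdot|$ is the maximum norm, and for a finite set it is the cardinality. Superscripts in parentheses denote components, and $\one=(1,1)$. Vector inequalities, maxima and minima are element-wise.

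\section{Preliminaries}
The threshold rests on an inequality for sets that grow in one quadrant direction at a time. Let $G=\{1,\dots,N\}^2$ with $N\ge2$, and define
\[
I(j)=\sqrt{2\min\{j,N^2-j\}}\le N,\qquad 0\le j\le N^2 .
\]

\begin{defn}
Let $X\subseteq G$. Count the rows in which some point of $X$ lies to the left of some point of $G\setminus X$, and count the rows in which some point of $X$ lies to the right of one. The larger count is $H(X)$. Define $V(X)$ in the same way for columns. For $\sigma\in\{-1,1\}^2$, let
\[
X^\sigma=\big(X+\{0,\sigma^{(1)}\}\times\{0,\sigma^{(2)}\}\big)\cap G .
\]
\end{defn}

\begin{prop}\label{prop:iso}
Every $X\subseteq G$ satisfies $H(X)+V(X)\ge I(|X|)$.
\end{prop}
\begin{proof}
Write $H=H(X)$ and $V=V(X)$. Call a row or column mixed if it meets both $X$ and $G\setminus X$. At most $2H$ rows and $2V$ columns are mixed. If all of them are mixed, then $H+V\ge N$.

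Otherwise, since the claim is invariant under complementation and transposition, we may assume that some row is disjoint from $X$. Comparing any other row with this one shows that it contains at most $V$ points of $X$. If $V=N$, we are done. If $V<N$, every row that meets $X$ is mixed. Hence $|X|\le2HV\le(H+V)^2/2$.
\end{proof}

\begin{prop}\label{prop:growth}
For every $X\subseteq G$ there is a $\sigma$ such that the growth $\Gamma=|X^\sigma|-|X|$ satisfies
\begin{enumerate}
\item[(i)] $\Gamma\ge I(|X|)-\sqrt{2N}$;
\item[(ii)] $\Gamma\ge N$, if $|X|=j_0\triangleq\lfloor(N-1)^2/2\rfloor+1$.
\end{enumerate}
\end{prop}
\begin{proof}
Take $\sigma^{(1)}=1$ if the first count in the definition of $H(X)$ is the larger, and $\sigma^{(1)}=-1$ otherwise. Let $Y=(X+\{0,\sigma^{(1)}\}\times\{0\})\cap G$. Each counted row gains a point, so $|Y|-|X|\ge H(X)$.

Suppose that $a\in Y$ lies to the left of $b\notin Y$ in the same row. Some point of $X$ in that row is equal or adjacent to $a$. It differs from $b$, so it also lies to the left of $b$. The same holds on the right, and therefore $H(Y)\le H(X)$.

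Now choose $\sigma^{(2)}$ in the same way from $V(Y)$, so that $|X^\sigma|-|Y|\ge V(Y)$. By Proposition~\ref{prop:iso},
\[
\Gamma\ge H(Y)+V(Y)\ge I(|Y|),\qquad |X|\le|Y|\le|X|+\Gamma .
\]
Both claims are clear if $\Gamma\ge N$, so let $\Gamma\le N-1$. Then (i) follows from $|I(j)-I(j')|\le\sqrt{2|j-j'|}$. If moreover $|X|=j_0$, then $2|Y|>(N-1)^2$ and $2(N^2-|Y|)\ge N^2-1>(N-1)^2$. This gives $\Gamma>N-1$, a contradiction, which proves (ii).
\end{proof}

\section{Problem Formulation}
\subsection{System Dynamics}
Consider the vehicle
\begin{align}\label{eq:system}
\begin{split}
p_{k+1}&=p_k+g(s_k,u_k)+w_k,\\
s_{k+1}&=f(s_k,u_k),\qquad y_k=p_k+v_k,
\end{split}
\end{align}
with position $p_k\in\real^2$, input $u_k\in\mathcal U$, and an internal state $s_k$, such as heading and speed. The maps $f$ and $g$ and the set $\mathcal U$ are arbitrary, and $s_0$ is known. A noise realization is \emph{admissible} if
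\[
|p_0|\le\eta,\qquad |w_k|\le\eps,\qquad |v_k|\le\eta\quad\text{for all }k,
\]
where $0<\eps\le\eta$. The \emph{dead-reckoned position} and the \emph{drift} are
\[
\xi_k=\sum_{j<k}g(s_j,u_j),\qquad d_k=p_k-\xi_k=p_0+\sum_{j<k}w_j .
\]

\subsection{Control Objective}
A \emph{policy} is any sequence of maps $(y_0,\dots,y_k)\mapsto u_k\in\mathcal U$. The exploration sensor supplies no position information. A point $z$ is \emph{seen} at time $k$ if $|z-p_k|\le r$, where $r>0$. For $\Omega\subset\real^2$, let $T(\Omega)$ be the least $T$ such that some policy sees every point of $\Omega$ before time $T$, under every admissible realization. If there is no such $T$, let $T(\Omega)=\infty$.

Put $\kappa=\eps\eta/r^2$. Asymptotic statements refer to the limit
\begin{equation}\label{eq:limit}
\eps/\eta\to0,\qquad \kappa\in(0,1)\text{ fixed},
\end{equation}
in which $\eps/r\to0$ and $r/\eta\to0$. The constant $\tau$ introduced below is also held fixed.

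\begin{rem}
The outputs $y_k=\xi_k$ are consistent with every constant drift in $[-\eta,\eta]^2$. Along them, any valid enclosure of $p_k$ has half-width at least $\eta$. Thus, when $r<\eta$, no point is visible from all positions in the enclosure, whatever observer is used.
\end{rem}

\subsection{System Assumptions}
A \emph{pass} is a finite run of consecutive dead-reckoned positions $a,a+b,\dots,a+(n-1)b$ with $n\ge1$ and $|b|\le2r$. Only the upper bounds use the following assumption.

\begin{assumption}\label{ass:pass}
There is an integer $\tau\ge1$ with the following property. Let $k$ be time $0$ or the last step of the previous pass. For any pass with first point $a$, and any integer $j\ge\tau(1+|a-\xi_k|/r)$, the vehicle can perform that pass starting at time $k+j$.
\end{assumption}

\begin{rem}
A single integrator with $\mathcal U\supseteq[-2r,2r]^2$ has $\tau=1$. A unicycle with bounded turn rate and acceleration also qualifies, provided that it can sustain more than $2\sqrt2\,r$ per step. Between passes it brakes, turns in place, drives to a run-up point, turns again, waits and accelerates.
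\end{rem}

\section{Interval Observer and Sweep Design}
\subsection{Interval Observer}
Starting from $\ol d_0=-\ul d_0=\eta\one$ and $c_0=0$, compute for $k\ge1$
\begin{align*}
\ol d_k&=\min\{\ol d_{k-1}+\eps\one,\ y_k-\xi_k+\eta\one\},\\
\ul d_k&=\max\{\ul d_{k-1}-\eps\one,\ y_k-\xi_k-\eta\one\}.
\end{align*}
Let $c_k$ be the element-wise projection of $c_{k-1}$ onto the interval $[\ol d_k-\eta\one,\ \ul d_k+\eta\one]$. Unlike the midpoint, this estimate moves slowly.

\begin{prop}\label{prop:observer}
For all $k$, $|d_k-c_k|\le\eta$ and $|c_{k+1}-c_k|\le\eps$.
\end{prop}
\begin{proof}
By induction, $\ul d_k\le d_k\le\ol d_k$. Since $\ol d_k-\ul d_k\le2\eta\one$, the projection is well defined, and $c_k-\eta\one\le\ul d_k\le\ol d_k\le c_k+\eta\one$. This gives the first bound. It also gives $\ol d_{k+1}-\eta\one\le c_k+\eps\one$ and $\ul d_{k+1}+\eta\one\ge c_k-\eps\one$, which imply the second.
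\end{proof}

The \emph{apparent position} of a point $z$ is $q_k=z-d_k$. The point is seen exactly when $|q_k-\xi_k|\le r$, and
\begin{equation}\label{eq:apparent}
|q_{k+1}-q_k|\le\eps,\qquad |q_k-(z-c_k)|\le\eta .
\end{equation}

\subsection{Sweep Design}
Assume that $\eps\le r$. An \emph{upward lane} with $n$ points and level $\lambda$ is a pass on which $\xi^{(2)}_k=\lambda-\eps k$, while $\xi_k^{(1)}$ moves left or right by $2r-\eps$ per step. Its \emph{span} is the interval of length $n(2r-\eps)$ centered on its horizontal range. Downward, leftward and rightward lanes are defined by reflecting or exchanging the axes.

\begin{prop}\label{prop:sweep}
Suppose that $m\ge1$ upward lanes with levels $\lambda+r,\lambda+3r,\dots,\lambda+(2m-1)r$ are performed in this order during $[k_0,k_1]$. Suppose that $q_k^{(1)}$ lies in the span of each lane while that lane is performed. If $z$ is not seen during $[k_0,k_1]$, then
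\[
q^{(2)}_{k_0}+\eps k_0\ge\lambda\quad\Longrightarrow\quad q^{(2)}_{k_1}+\eps k_1>\lambda+2mr .
\]
\end{prop}
\begin{proof}
On a lane traversed to the right, $q_k^{(1)}-\xi_k^{(1)}$ starts at or above $-r$, ends at or below $r$, and falls by at most $2r$ per step. So it lies in $[-r,r]$ at some step. The other direction is symmetric. Since $z$ is not seen at that step, $q_k^{(2)}+\eps k$ differs from the level by more than $r$. By \eqref{eq:apparent}, this quantity is nondecreasing in $k$. If it was at least the level minus $r$ before the lane, it therefore exceeds the level plus $r$ afterwards. The claim follows by induction over the lanes.
\end{proof}

\begin{prop}\label{prop:strip}
Let Assumption~\ref{ass:pass} hold. Let $n\ge1$ be an integer, put $P=n+3\tau-1$, and suppose that
\begin{equation}\label{eq:design}
\eps P<r,\qquad \beta\triangleq n(2r-\eps)-2\eta-2r>0 .
\end{equation}
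Then $T(\Omega)<\infty$ for every bounded $\Omega$. Moreover, with $m=\lceil(L+2\eta)/(2r-2\eps P)\rceil$,
\begin{equation}\label{eq:striptime}
T([0,L]^2)\le\lceil L/\beta\rceil\,\big(mP+O(\tau(m+n))\big),
\end{equation}
where the implied constant is absolute.
\end{prop}
\begin{proof}
We first explore the strip $[a-\beta/2,a+\beta/2]\times[0,L]$, starting at a time $k_0$. Put $k_i=k_0+iP$ and $\lambda=\eps k_0-c^{(2)}_{k_0}-\eta$. At time $k_i$, for $0\le i<m$, the policy plans an upward lane with $n$ points, level $\lambda+(2i+1)r$, and span centered at $a-c^{(1)}_{k_i}$. This lane occupies the times $k_i+3\tau,\dots,k_{i+1}$. Successive lanes are traversed in opposite directions.

The end of one lane and the start of the next differ by at most $\eps P<r$ horizontally and by $2r-3\tau\eps$ vertically. Hence $3\tau$ steps suffice for each turn.

If planned at time $k$, the first lane would start at a fixed vector minus $c_k$. This goal moves by at most $\eps$ per step. While its distance $D$ from $\xi_k$ exceeds $2r$, perform a one-point pass to its current location. This takes $\lceil\tau(1+D/r)\rceil$ steps. As $3\tau\eps<r$, the new distance is at most $(2r+D)/3$. So $D\le2r$ after $O(\tau(1+D_0/r))$ steps, where $D_0$ is the initial distance. We take that time as $k_0$.

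Let $z$ lie in the strip. During lane $i$, \eqref{eq:apparent} places $q_k^{(1)}$ within $\beta/2+\eta+\eps P$ of the center of the span, hence inside it. Also $q_{k_0}^{(2)}+\eps k_0\ge\lambda$. If $z$ is not seen by time $k_m$, then Proposition~\ref{prop:sweep} and \eqref{eq:apparent} give
\[
2mr-\eta-\eps mP<q^{(2)}_{k_m}+c^{(2)}_{k_0}\le L+\eta+\eps mP ,
\]
which contradicts the choice of $m$.

The square is covered by $\lceil L/\beta\rceil$ adjacent strips, each of which has $D_0=O((m+n)r)$. This proves \eqref{eq:striptime}. A translated square only changes the first approach.
\end{proof}

\section{Output-Feedback Exploration}
\subsection{Indistinguishable realizations}\label{sec:adversary}
Fix any policy. Let $N=\lfloor\eta/\eps\rfloor+1$ and $M=(\lfloor r/\eps\rfloor+1)^2$, and identify $G$ with the grid $\{-\eta+2\eps j:0\le j<N\}^2\subset[-\eta,\eta]^2$. Given signs $\sigma_0,\sigma_1,\ldots\in\{-1,1\}^2$, consider all sequences $v_k\in G$ with
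\[
v_{k+1}^{(i)}-v_k^{(i)}\in\{0,2\eps\sigma_k^{(i)}\},\qquad i=1,2,
\]
and complete each of them by
\[
p_0=-v_0,\qquad w_k=\eps\sigma_k-(v_{k+1}-v_k).
\]
These realizations are admissible, and they all satisfy $y_k=\xi_k+\eps\sum_{j<k}\sigma_j$. By induction they produce the same outputs and inputs.

Let $X_k(z)\subseteq G$ be the set of values of $v_k$ over those realizations in which $z$ is not seen up to time $k$. Since $p_k=y_k-v_k$,
\begin{align}\label{eq:recursion}
\begin{split}
X_0(z)&=G\setminus S_0(z),\\
X_{k+1}(z)&=X_k(z)^{\sigma_k}\setminus S_{k+1}(z),
\end{split}
\end{align}
where $S_k(z)=\{v\in G:|z+v-y_k|\le r\}$ has at most $M$ points. The sets $X_k(z)$ depend only on $\sigma_0,\dots,\sigma_{k-1}$. We may therefore choose $\sigma_k$ after inspecting them.

\subsection{Feasibility}
\begin{thm}\label{thm:threshold}
Consider the system \eqref{eq:system}.
\begin{enumerate}
\item[(a)] If $r\le\sqrt{\eps\eta}-\eps$, then for every policy and every point $z$ there is an admissible realization in which $z$ is never seen.
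\item[(b)] If Assumption~\ref{ass:pass} holds and $r\ge\sqrt{\eps\eta}+(3\tau+2)\eps$, then $T(\Omega)<\infty$ for every bounded $\Omega$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Here $M\le(r/\eps+1)^2\le\eta/\eps<N$. Thus $|X_0(z)|\ge N^2-N\ge j_0$. If $|X_k(z)|\ge j_0$, choose $\sigma_k$ by applying Proposition~\ref{prop:growth}(ii) to a subset of size $j_0$. Then \eqref{eq:recursion} gives $|X_{k+1}(z)|\ge j_0+N-M\ge j_0$. So there are arbitrarily long sequences $v_0,\dots,v_k$ along which $z$ is not seen. They form a finitely branching tree, and K\"onig's lemma yields an infinite one.

(b) Let $\rho=r-\eps/2$ and $n=\lfloor(\eta+r)/\rho\rfloor+1$. Then $\beta>0$ and $P\le(\eta+r)/\rho+3\tau$. Consequently $\eps P<r$ holds whenever
\[
\rho\,\big(r-(3\tau+1)\eps\big)>\eps\eta+\eps^2/2 .
\]
Both factors on the left are at least $\sqrt{\eps\eta}+\eps$, so \eqref{eq:design} holds and Proposition~\ref{prop:strip} applies.
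\end{proof}

\begin{rem}
Part (a) remains true if $s_k$ is also disturbed, provided that the zero disturbance is allowed. It also holds for any finite team of communicating robots that have separate noises and cannot measure each other. Indeed, the signs can be chosen for each robot separately.
\end{rem}

\subsection{Optimal time for one point}
Define
\[
F(\kappa)=\int_0^1\frac{2x\,dx}{1-\kappa x}=\frac{2}{\kappa^2}\Big(\ln\frac1{1-\kappa}-\kappa\Big).
\]
We prove the lower bound for several points at once, since it is needed again for regions.

\begin{prop}\label{prop:potential}
In the limit \eqref{eq:limit}, uniformly over all nonempty finite sets $Z\subset2\eps N\mathbb Z^2$,
\[
T(Z)\ge|Z|\,(\eta/r)^2\,\big(F(\kappa)-o(1)\big).
\]
\end{prop}
\begin{proof}
Let $\iota(x)=\sqrt{2\min\{x,1-x\}}$ on $[0,1]$, and let $\iota=0$ elsewhere. Put $\psi(x)=\int_0^x(1-\kappa\iota(x'))^{-1}dx'$. Then $\psi(1)=F(\kappa)$, and $\psi'$ is positive, bounded and uniformly continuous. Let $\mu=M/N^2$, so that $\mu\sim(r/\eta)^2\to0$ and $N/M\to\kappa$.

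At time $k$, write $x_z=|X_k(z)|/N^2$ and $\Psi_k=\sum_{z\in Z}\psi(x_z)$. Let $z^*$ maximize $\iota(x_z)$, and hence $\psi'(x_z)$. Choose $\sigma_k$ by applying Proposition~\ref{prop:growth} to $X_k(z^*)$. By part (i), the number $\gamma=\min\{\Gamma,N\}/N^2$ satisfies
\[
\gamma\ge\mu\big(\kappa\iota(x_{z^*})-o(1)\big),\qquad\gamma=O(\mu).
\]
The sets $z+G$, $z\in Z$, are disjoint subsets of one lattice of spacing $2\eps$. So the numbers $\mu_z=|S_{k+1}(z)|/N^2$ have sum at most $\mu$. By \eqref{eq:recursion}, the next value of $x_z$ is at least $x_z-\mu_z$, and that of $x_{z^*}$ is at least $x_{z^*}+\gamma-\mu_{z^*}$. Uniform continuity of $\psi'$ gives
\begin{align*}
\Psi_k-\Psi_{k+1}&\le\sum_z\psi'(x_z)\mu_z-\psi'(x_{z^*})\gamma+o(\mu)\\
&\le\psi'(x_{z^*})(\mu-\gamma)+o(\mu)\le\mu+o(\mu),
\end{align*}
uniformly in $k$ and $Z$. Finally, $\Psi_0\ge|Z|F(\kappa)-O(\mu)$, while a policy that succeeds before time $T$ has $\Psi_{T-1}=0$.
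\end{proof}

\begin{thm}\label{thm:point}
Let Assumption~\ref{ass:pass} hold. In the limit \eqref{eq:limit},
\[
T(\{0\})=(\eta/r)^2\,\big(F(\kappa)+o(1)\big).
\]
\end{thm}
\begin{proof}
The lower bound is Proposition~\ref{prop:potential}. For the upper bound, we push the apparent position of $z=0$ out of two opposite quadrants.

\emph{Parameters.} Fix $\theta>0$ with $\kappa(1+\theta)<1-\theta$, and define
\[
\ell(t)=\max\{\eta-|t|,0\}+\theta\eta,\qquad
\alpha(t)=\frac{(1-\theta)\eta}{\kappa\,\ell(t)}-1 .
\]
The function $\alpha$ is bounded away from zero and is at most $1/(\kappa\theta)$. Fix $\delta>0$ with $(4+1/(\kappa\theta))\delta\le\theta$. Divide time into rounds of $h=\lfloor\delta\eta/\eps\rfloor$ steps, and let $\Delta=\eps h$. Put $C_j=-c_{jh}$ and $C_{-1}=0$, so that $|C_j-C_{j-1}|\le\Delta$. Finally, let $t_0=-\eta-\Delta$ and $t_{j+1}=t_j+\alpha(t_j)\Delta$.

\emph{Invariant.} We ensure that, if $z$ has not been seen by time $jh$, then neither of the following holds:
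\begin{equation}\label{eq:invariant}
q_{jh}\le C_{j-1}+t_j\one,\qquad q_{jh}\ge C_{j-1}-t_j\one .
\end{equation}
This is true for $j=0$, because $|q_0|\le\eta$.

\emph{One round.} Assume the invariant for $j$, and count time from the start of round $j$. Write $C=C_{j-1}$, $C'=C_j$, $t=t_j$, $\alpha=\alpha(t)$ and $\ell=\ell(t)$. Suppose that $z$ remains unseen and that
\begin{equation}\label{eq:bad}
q_h\le C'+(t+\alpha\Delta)\one .
\end{equation}
By the invariant, $q_0^{(i)}>C^{(i)}+t$ for some $i$. Consider the case $i=2$.

Throughout the round, \eqref{eq:apparent} gives $q_k^{(1)}\ge C^{(1)}-\eta-2\Delta$. If $t<0$, then \eqref{eq:bad} gives $q_k^{(1)}\le C^{(1)}-|t|+(\alpha+2)\Delta$. If $t\ge0$, then $q_0^{(2)}\ge C^{(2)}-t$, so the invariant forces $q_0^{(1)}<C^{(1)}-t$, and the same upper bound follows. Since $(\alpha+4)\Delta\le\theta\eta$, the coordinate $q_k^{(1)}$ stays in the interval of length $\ell$ with left end $C^{(1)}-\eta-2\Delta$.

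Perform upward lanes whose spans contain this interval, as in Proposition~\ref{prop:sweep}, with $\lambda=C^{(2)}+t$ and
\[
m=\big\lceil\big((\alpha+1)\Delta+(C'-C)^{(2)}\big)/(2r)\big\rceil\ge1 .
\]
They force $q_h^{(2)}>C'^{(2)}+t+\alpha\Delta$, which contradicts \eqref{eq:bad}. A group of rightward lanes excludes the case $i=1$. Downward and leftward groups exclude the opposite quadrant, with $C'-C$ replaced by $C-C'$. Proposition~\ref{prop:sweep} does not depend on when in the round a group is performed. The four groups together therefore establish the invariant for $j+1$.

\emph{The groups fit in the round.} The terms in $C'-C$ cancel between opposite groups, so there are at most $2(\alpha+1)\Delta/r+4$ lanes. Each takes $(1+o(1))\ell/(2r)$ steps, including its turn. The transfers between groups cover distances $O(\eta)$ and take $O(\eta/r)=o(h)$ steps. As $\eta/(\kappa r^2)=1/\eps$, the total is at most
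\[
(1+o(1))\frac{(\alpha+1)\Delta\,\ell}{r^2}+o(h)=(1-\theta+o(1))\,h .
\]
A final one-point pass, timed for step $h$, uses the remaining steps.

\emph{Number of rounds.} Let $J$ be the first index with $t_J\ge\eta+\Delta$. By \eqref{eq:apparent}, the first inequality in \eqref{eq:invariant} holds for $j=J$. So $z$ has been seen by time
\[
Jh=\frac1\eps\sum_{j<J}\frac{t_{j+1}-t_j}{\alpha(t_j)} .
\]
After scaling $t$ by $\eta$, this is a Riemann sum with mesh at most $\delta/(\kappa\theta)$. Take the limit \eqref{eq:limit}, then let $\delta\to0$, and then let $\theta\to0$. We obtain
\[
\limsup\frac{\eps}{\eta}\,T(\{0\})\le2\int_0^1\frac{\kappa x\,dx}{1-\kappa x}=\kappa F(\kappa).
\]
Since $\kappa\eta/\eps=(\eta/r)^2$, the proof is complete.
\end{proof}

\begin{rem}
With the least $n$ allowed by \eqref{eq:design}, the lawnmower sweep of Proposition~\ref{prop:strip} covers one point in $(1+o(1))(\eta/r)^2/(1-\kappa)$ steps. The optimal factor $F(\kappa)$ is strictly smaller, and it diverges only logarithmically at the threshold.
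\end{rem}

\subsection{Exploration time for a region}
Without noise, a large square of side $L$ takes about $L^2/(4r^2)$ steps. The upper bound below is the noise-free time for a footprint of half-width $r-\sqrt{\eps\eta}$. The lower bound shows that a loss of this order is unavoidable.

\begin{thm}\label{thm:area}
Let Assumption~\ref{ass:pass} hold, and let $E=4r^2\,T([0,L]^2)/L^2$. In the limit \eqref{eq:limit}, with $L/\eta\to\infty$ as well,
\begin{align*}
E&\le(1-\sqrt\kappa)^{-2}+o(1),\\
E&\ge\max\Big\{F(\kappa),\ 1+\frac{\sqrt\kappa}{\sqrt2+\sqrt\kappa}\Big\}-o(1).
\end{align*}
The lower bound does not require Assumption~\ref{ass:pass}.
\end{thm}
\begin{proof}
For the upper bound, take $n=\lceil\sqrt{\eta/\eps}\,\rceil$ in Proposition~\ref{prop:strip}. Then $\eps P\sim\sqrt\kappa\,r$, $\beta\sim2nr(1-\sqrt\kappa)$ and $m\sim L/(2r(1-\sqrt\kappa))$. So \eqref{eq:design} holds eventually, and \eqref{eq:striptime} gives the claim. The bound by $F(\kappa)$ follows from Proposition~\ref{prop:potential}, since the square contains at least $(1-o(1))(L/2\eta)^2$ points of $2\eps N\mathbb Z^2$.

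For the remaining bound, fix a policy that succeeds before time $T$, and consider only realizations with $v_k=-d_k$. Then $y_k=\xi_k$, so the sequence $\xi_k$ is fixed. Call the points of $\eps\mathbb Z^2\cap[0,L]^2$ \emph{sites}. They form a $K\times K$ grid. A site $q$ is \emph{visited} at time $k<T$ if $|q-\xi_k|\le r$. At most $M'=(\lfloor2r/\eps\rfloor+1)^2$ sites are visited per step. Let $h=\lfloor2\eta/\eps\rfloor$.

Consider a walk $q_k$ that moves at most one site per step, within at most $h+1$ consecutive sites of a row or column. If $z$ is the midpoint of this segment, then $d_k=z-q_k$ defines an admissible realization. Hence every such walk is \emph{caught}: at some time it occupies a site that is being visited. In particular, every site is visited. Let $R$ count all visits other than first visits, and let $A$ be the set of sites visited exactly once. Then
\begin{equation}\label{eq:count}
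M'T\ge K^2+R,\qquad|A|\ge K^2-R .
\end{equation}

\emph{Claim.} Let $q,q'$ be consecutive sites of $A$ in a row or column, visited at times $t\le t'$. The sites strictly between them receive at least $\min\{h,t'-t\}$ repeat visits.

This is clear if there are at least $h$ such sites. Otherwise, let $B_k$ be the set of positions at time $k$ of the walks on the segment from $q$ to $q'$ that are not caught up to time $k$. It contains every site of the segment that has not been visited by time $k$.

Let $t\le k<t'$, so that $q'\in B_k$. No uncaught walk is at $q$ at time $t$ or later, since it could stay there and never be caught. So $q$ is neither in $B_k$ nor adjacent to it. Take the site of $B_k$ nearest to $q$, and let $b_k$ be its neighbor on the side of $q$. Then $b_k$ lies strictly between $q$ and $q'$, and it has been visited by time $k$.

An uncaught walk can move to $b_k$ at time $k+1$ and stay there. So $b_k$ is visited after time $k$, and we assign the first such visit to $k$. If $b_k=b_l$ with $k<l$, this visit occurs by time $l$, because $b_l\notin B_l$. The assigned visits are therefore distinct, which proves the claim.

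Now cut time into blocks of $h$ steps with a uniformly random offset, and let $A_j$ be the part of $A$ visited in block $j$. A consecutive pair as above is separated with probability $\min\{h,t'-t\}/h$. By the claim, the expected number of separated pairs is at most $R/h$ in the rows, and at most $R/h$ in the columns. Let $A_j$ meet $a_j$ rows and $a_j'$ columns. For some offset,
\[
\sum_j(a_j+a'_j)\le2K+2R/h .
\]
On the other hand, $|A_j|\le a_ja'_j$ and $|A_j|\le hM'$. Thus $a_j+a'_j\ge2\sqrt{|A_j|}\ge2|A_j|/\sqrt{hM'}$. With $\chi=\sqrt{h/M'}$, summation gives $R\ge\chi|A|-hK$. By \eqref{eq:count},
\[
M'T\ge K^2\Big(1+\frac{\chi}{1+\chi}-\frac hK\Big).
\]
The result follows because $\chi\to\sqrt{\kappa/2}$, $h/K\to0$ and $K^2/M'\sim L^2/(4r^2)$.
\end{proof}

\section{Numerical Example}
The values in this section are evaluations of the formulas above. Let $\eta=1$\,m and $\eps=0.1$\,mm. A single-interval certificate needs $r\ge1$\,m. By Theorem~\ref{thm:threshold}, exploration cannot be guaranteed for $r\le0.99$\,cm. It can be guaranteed for $r\ge1.05$\,cm if $\tau=1$, and for $r\ge1.32$\,cm if $\tau=10$. Table~\ref{tbl} lists the limiting times, relative to $(\eta/r)^2$ for one point and to $L^2/(4r^2)$ for a large square.

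\begin{table}[h]
\centering
\caption{Normalized exploration times in the limit \eqref{eq:limit}}
\label{tbl}
\begin{tabular}{c|cc|cc}
 & \multicolumn{2}{c|}{One point} & \multicolumn{2}{c}{Large square}\\
$\kappa$ & optimal & lawnmower & lower bound & upper bound\\ \hline
0.01 & 1.007 & 1.010 & 1.066 & 1.235\\
0.25 & 1.206 & 1.333 & 1.261 & 4\\
0.81 & 2.593 & 5.263 & 2.593 & 100
\end{tabular}
\end{table}

\section{Conclusion and Future Work}
For the planar vehicles \eqref{eq:system} that satisfy Assumption~\ref{ass:pass}, guaranteed exploration becomes possible at the footprint half-width $\sqrt{\eps\eta}+O(\eps)$. An interval observer is enough to attain this threshold and the asymptotically optimal time for one point. The gain over a single-interval certificate comes from using the bound on how fast the position error changes, in addition to the bound on its size.

The exact constant for large regions remains open. We conjecture that the upper bound $(1-\sqrt\kappa)^{-2}$ is optimal. Obstacles, sharp bounds under heading noise, and the threshold in three dimensions are also left for future work.

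\end{document}
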